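\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wcont}{w_{\mathrm{cont}}}

\begin{document}

\title{The minimal width of neural networks \\ with continuously chosen weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimal width of deep neural networks that approximate all continuous maps from $\R^n$ to $\R^m$ uniformly on compact sets, when the weights are required to depend continuously on the target. It equals $n+m$, for all $n$ and $m$ and for every non-affine piecewise $C^2$ activation. The lower bound holds for every continuous activation. It applies already to finite training sets, and it survives any fixed number of attempts. As a consequence, for smooth non-affine activations, $n+m$ is exactly the width at which gradient descent from a fixed initialization can be guaranteed to fit its training data.
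\end{abstract}

\maketitle

\section{Introduction}

A universal approximation theorem asserts that good weights exist for each target. To be of use, those weights must be found, and procedures such as gradient descent produce weights which vary continuously with the data. We ask how narrow a deep network can be if good weights are to be found in this way.

A neural network with continuous activation $\sigma:\R\to\R$ is a composition
$$
F_\theta=A^{(L)}\circ\sigma\circ A^{(L-1)}\circ\cdots\circ\sigma\circ A^{(1)}:\R^n\to\R^m
$$
of affine maps $A^{(\ell)}:\R^{d_{\ell-1}}\to\R^{d_\ell}$, with $\sigma$ acting on each coordinate. Its \emph{architecture} is the list $(d_0,\ldots,d_L;\sigma)$, its \emph{width} is $\max_\ell d_\ell$, and its \emph{weights} $\theta\in\R^p$ are the coefficients of the affine maps. Write $B$ for the closed unit ball of $\R^n$. Any compact set can be rescaled to lie in $B$.

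The minimal width $\wmin(n,m)$ is the least $w$ for which networks of width at most $w$ and arbitrary depth are dense in $C(B,\R^m)$. For the ReLU activation, Hanin--Sellke \cite{HS} proved
\begin{equation}\label{HS}
n+1\le \wmin(n,m)\le n+m.
\end{equation}
Their construction stores the input in $n$ neurons and builds the output in $m$ further neurons. The upper bound is attained for $(n,m)=(1,2)$ by Park--Yun--Lee--Shin \cite{PYLS} and for $(2,2)$ by Hwang \cite{Hwang}. Chu--Weinkove \cite{CW} showed that it is attained whenever $m\le n$ and $\RP^{n-1}$ immerses in $\R^n$, that is, for $n\in\{2,3,4,7,8\}$. It is not attained in general, since Hwang \cite{Hwang} also proved
\begin{equation}\label{Hw}
\wmin(n,m)\le\max\{2n+1,m\}+1.
\end{equation}
See \cite{Johnson,KL,RCG} for other activations and other norms.

Following DeVore--Howard--Micchelli \cite{DHM} and Yarotsky \cite{Y18}, we now require the weights to be chosen continuously. Let $\wcont(n,m)$ be the least $w$ such that, for every compact $\cF\subset C(B,\R^m)$ and every $\ve>0$, there are an architecture of width at most $w$ and a continuous map $\Theta:\cF\to\R^p$ with
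$$
\sup_B|F_{\Theta(f)}-f|<\ve\quad\text{for all }f\in\cF.
$$
Taking $\cF$ to be a point gives $\wmin\le\wcont$.

Our lower bound holds in a more general setting, which includes training on finitely many points. A \emph{sample of size $q$} from $\cF$ is a point $(f,x_1,\ldots,x_q)$ of $\cF\times B^q$. The $x_i$ need not be distinct. A \emph{learning rule} is an architecture together with a continuous map
$$
\Theta:\cF\times B^q\to\R^p
$$
which is unchanged when $x_1,\ldots,x_q$ are permuted. A rule may use only the data $(x_i,f(x_i))$, or only $f$, or both. Let $\cP_D$ be the compact set of polynomial maps $f:\R^n\to\R^m$ of degree at most $D$ with $\sup_B|f|\le1$.

\begin{theorem}\label{main}
For all $n,m,r\ge1$ there is an integer $D$ such that the following holds for every $q\ge 8r(n+m)^2$. Consider any $r$ learning rules for samples of size $q$ from $\cP_D$, each of width at most $n+m-1$, with arbitrary depths and arbitrary continuous activations. Then there is a sample $(f,x_1,\ldots,x_q)$ on which each of the $r$ resulting networks $F$ satisfies
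$$
\max_{1\le i\le q}|F(x_i)-f(x_i)|\ge\frac15 .
$$
In particular, $\wcont(n,m)\ge n+m$ for every continuous activation.
\end{theorem}

We also prove a matching upper bound. Call a continuous function \emph{piecewise $C^2$} if it is $C^2$ outside a closed discrete set.

\begin{corollary}\label{cor-width}
If $\sigma$ is piecewise $C^2$ and not affine, then
$$
\wcont(n,m)=n+m\quad\text{for all }n,m\ge1.
$$
\end{corollary}

This covers ReLU, Leaky ReLU, ELU, softplus, the sigmoid and $\tanh$, as well as non-monotone activations such as GELU, SiLU and sine. By \eqref{Hw}, ReLU networks of width $m+1$ are universal when $m>2n$. Choosing their weights continuously costs $n-1$ more neurons per layer, and depth cannot make up for them.

The same threshold governs gradient methods. For a sample $(f,x_1,\ldots,x_q)$, define the loss
$$
\cL(\theta)=\frac1q\sum_{i=1}^q|F_\theta(x_i)-f(x_i)|^2
$$
and consider the gradient flow $\dot\theta=-\nabla\cL(\theta)$.

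\begin{corollary}\label{cor-gd}
Assume that $\sigma$ is $C^2$ and not affine.
\begin{enumerate}
\item For every compact $\cF\subset C(B,\R^m)$ and $\ve>0$, there are an architecture of width $n+m$, an initial point and a time at which the gradient flow satisfies $\cL<\ve$, for every sample of every size from $\cF$.
\item Let $r,D,q$ be as in Theorem \ref{main}. For any $r$ architectures of width at most $n+m-1$ and any initial points, there is a sample of size $q$ from $\cP_D$ on which all $r$ gradient flows satisfy $\cL\ge 1/(25q)$ for all time.
\end{enumerate}
Both statements also hold for the last iterate of gradient descent, when the step size and the number of steps are chosen independently of the sample.
\end{corollary}

These are worst-case statements. The bad sample in (2) depends on the initial points, so a random initialization may still succeed with high probability on each fixed sample. We also do not determine $\wmin(n,m)$, where the weights may jump.

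The earlier obstructions to continuous learning that we know of \cite{DHM,Heintz,Y18,Y24} limit what can be done with a given \emph{number} of weights, and so they disappear as the depth grows. Of these, \cite{Y24} combines the Borsuk--Ulam theorem with the continuity of gradient flow in the target, and we use that continuity in the same way. In the positive direction, Lee--Choi--Ryu--No \cite{LCRN} proved a trainability guarantee for very deep ReLU networks of width $n+m+1$ with a special initialization. Our proof of (1) uses the lazy scaling of Chizat--Oyallon--Bach \cite{COB}.

The proof of Theorem \ref{main} starts from the method of \cite{CW}, which counts mod $2$ the zeros of an odd homotopy. For two inputs $x^-$ and $x^+$, we follow the difference of their hidden states through the network. It starts in a direction $u\in S^{n-1}$, ends in a direction $v\in S^{m-1}$, and changes sign when the inputs are exchanged. In $\R^{n+m-1}$ there is no nowhere zero odd homotopy from $u$ to $v$ over $S^{n-1}\times S^{m-1}$. In \cite{CW}, an immersion of $\RP^{n-1}$ is used to place such an obstruction inside a single target. A family of targets needs no immersion.

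Families bring a new difficulty. The arguments of \cite{CW,Hwang,Johnson} first perturb the network so that its layers are injective. This cannot be done in a family, because the singular matrices form a hypersurface, and it cannot be done for non-monotone activations. We instead write the obstruction as a sum of cohomology classes, one for each step of the network, and show that each class is nilpotent in a suitable sense. A sum of many nilpotent classes can have a high order of nilpotence, so this alone would only bound the depth. We remove the dependence on depth by using the identity $(a+b)^2=a^2+b^2$ in characteristic $2$. The bound on the number of rules then comes from a cup product argument, as in Schwarz \cite{Schwarz} and Smale \cite{Smale}.

In \S\ref{sec-odd} we study the classes attached to a single step of a network. In \S\ref{sec-key} we construct the family of samples and prove its key property, Theorem \ref{key}. A shorter argument for monotone activations, with the optimal error, is given in \S\ref{sec-simple}. Theorem \ref{main} is proved in \S\ref{sec-main}, and the two corollaries in \S\ref{sec-width} and \S\ref{sec-gd}.

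\section{Difference classes of odd maps}\label{sec-odd}

In \S\S\ref{sec-odd}--\ref{sec-main} we set $N=n+m-1$, and we let $k$ be the least power of $2$ larger than $2N^2$. Thus $4\le k\le4N^2$. Cohomology is singular cohomology with coefficients in $\mathbb F_2$, and pullbacks along evident maps are omitted from the notation. We use two standard facts (see \cite[Chapter 3]{Hatcher}).

\begin{itemize}
\item[(C)] If open sets $U_1,\ldots,U_s$ cover a space, and classes $c_1,\ldots,c_s$ satisfy $c_i|_{U_i}=0$, then $c_1\cdots c_s=0$.
\item[(T)] A finite covering $\pi:X'\to X$ has a transfer $\pi_!:H^*(X')\to H^*(X)$, defined by summing a cochain over the lifts of a simplex. It commutes with pullback of coverings and with cross products, and $\pi_!(\pi^*c\cdot c')=c\cdot\pi_!c'$. For closed manifolds, $\langle\pi_!c',[X]\rangle=\langle c',[X']\rangle$.
\end{itemize}

Let $Z$ be a metric space with a free involution $\tau$, and let $\pi:Z\to\ov Z$ be the quotient. A continuous map $\alpha:Z\to\R^N$ is \emph{odd} if $\alpha\circ\tau=-\alpha$. Odd maps are the sections of the vector bundle $(Z\times\R^N)/(\tau,-1)$ over $\ov Z$. If $\alpha$ and $\beta$ are odd and nowhere zero, we pull back the Thom class by $(1-\lambda)\alpha+\lambda\beta$, for $\lambda\in[0,1]$, to obtain the \emph{difference class}
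$$
\delta(\alpha,\beta)\in H^N(\ov Z\times[0,1],\ov Z\times\{0,1\})\cong H^{N-1}(\ov Z).
$$
This is the primary difference of obstruction theory \cite[Part III]{Steenrod}, reduced mod $2$. It is natural in $Z$ and invariant under homotopies through nowhere zero odd maps. It vanishes if $\beta$ is nowhere a negative multiple of $\alpha$. Any path of sections from $\alpha$ to $\beta$ gives the same class, and bundle automorphisms preserve the Thom class. Hence
$$
\delta(\alpha,\beta)+\delta(\beta,\gamma)=\delta(\alpha,\gamma),\qquad \delta(O\alpha,O\beta)=\delta(\alpha,\beta)\quad\text{for }O\in \mathrm O(N).
$$
Let $R$ be the reflection in the last coordinate. By these identities, the class
$$
\kappa:=\delta(\alpha,R\alpha)
$$
does not depend on $\alpha$. Since $\mathrm O(N)$ has two components, $\delta(\alpha,O\alpha)$ equals $0$ or $\kappa$ for each $O\in\mathrm O(N)$.

The basic example is
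$$
T=S^{n-1}\times S^{m-1},\qquad\tau(u,v)=(-u,-v),\qquad P=T/\tau.
$$
The closed manifold $P$ has dimension $N-1$. Regard $u$ and $v$ as odd maps $T\to\R^N$ by appending zeros, and put $\omega=\delta(u,v)\in H^{N-1}(P)$.

\begin{lemma}\label{lem-P}
We have $\langle\kappa,[P]\rangle=0$ and $\langle\omega,[P]\rangle=1$. If $N\ge2$, then $\kappa=0$ on $P$.
\end{lemma}

\begin{proof}
If $N\ge2$, then $\min\{n,m\}<N$, so $R$ fixes $u$ or $v$ and $\kappa=0$. If $N=1$, then $P$ consists of two points and $\kappa=1$ on both. It follows that $\langle\omega,[P]\rangle$ is unchanged if we move $v$ to the last $m$ coordinates by an orthogonal matrix. The homotopy is then
$$
\big((1-\lambda)u_1,\ldots,(1-\lambda)u_{n-1},\ (1-\lambda)u_n+\lambda v_1,\ \lambda v_2,\ldots,\lambda v_m\big).
$$
It vanishes only where $\lambda=1/2$ and $u_n=-v_1=\pm1$. This is a single transverse zero in $P\times[0,1]$.
\end{proof}

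For the rest of this section, $Z$ is compact. The next lemma treats an affine step, whose matrix may be singular. The covering argument in its proof is a known way of bounding cup products by means of a map to a space of low dimension (cf.\ \cite{Karasev}).

\begin{lemma}\label{lem-affine}
Let $A:\ov Z\to\R^{N\times N}$ be continuous, let $\alpha$ be odd, and assume that $A\alpha$ is nowhere zero. Put $e=\delta(\alpha,A\alpha)$. If $\psi_1,\ldots,\psi_k:X\to\ov Z$ are continuous maps and $A\circ\psi_i$ does not depend on $i$, then
$$
\prod_{i\text{ odd}}\psi_i^*e\ \prod_{i\text{ even}}\psi_i^*(e+\kappa)=0.
$$
\end{lemma}

\begin{proof}
By compactness, $|A\alpha|\ge\eta|\alpha|$ for some $\eta>0$. Fix a matrix $A_0$ and write $A_0=OS$, with $O$ orthogonal and $S$ positive semidefinite. At a point where $\|A-A_0\|<\eta$ we have
$$
\langle A\alpha,O\alpha\rangle>\langle S\alpha,\alpha\rangle-\eta|\alpha|^2\ge-\eta|\alpha|^2\ge-|A\alpha|\,|O\alpha|,
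$$
so $A\alpha$ is not a negative multiple of $O\alpha$. On the set of such points, $e=\delta(\alpha,O\alpha)$. Hence, for each open set $Q\subset\R^{N\times N}$ of diameter less than $\eta$, one of $e$ and $e+\kappa$ vanishes on $A^{-1}(Q)$.

Let $b>0$ be small. For $1\le j\le k/2$, let $Q_j$ be the set of matrices with no entry in $b(\mathbb Z+2j/k)$. It is a disjoint union of open cubes of diameter less than $\eta$. Each entry of a matrix excludes at most one $j$, and $k/2>N^2$, so the $Q_j$ cover $\R^{N\times N}$. Sort the cubes of $Q_j$ into two open sets $Q_j'$ and $Q_j''$, so that $e$ vanishes on $A^{-1}(Q'_j)$ and $e+\kappa$ vanishes on $A^{-1}(Q''_j)$. The preimages of these $k$ sets under the common map $A\circ\psi_i$ cover $X$. The class $\psi_{2j-1}^*e$ vanishes on the preimage of $Q'_j$, and $\psi_{2j}^*(e+\kappa)$ vanishes on that of $Q''_j$. Now apply (C).
\end{proof}

We turn to the activation. Call a pair of real numbers $s<t$ \emph{rising} if $\sigma(s)<\sigma(t)$ and \emph{falling} if $\sigma(s)>\sigma(t)$. Each kind forms an open subset of $\R^2$. We call its connected components \emph{rising} or \emph{falling components}.

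\begin{lemma}\label{lem-act}
Let $\gamma:Z\to\R^{N-1}$ be odd, let $s:Z\to\R$ be continuous, and put $t=s\circ\tau$. Assume that
$$
\alpha=(\gamma,\,t-s)\quad\text{and}\quad\beta=(\gamma,\,\sigma(t)-\sigma(s))
$$
are nowhere zero, and put $e=\delta(\alpha,\beta)$. For each rising or falling component $C$, the set $Z_C=\{\gamma=0,\ (s,t)\in C\}$ is compact. There are classes $\nu_C\in H^{N-1}(Z)$, all but finitely many zero, such that $\nu_C$ vanishes on $Z\setminus Z_C$ and
$$
e=\sum_{C\text{ falling}}\pi_!\nu_C,\qquad e+\kappa=\sum_{C\text{ rising}}\pi_!\nu_C.
$$
\end{lemma}

\begin{proof}
Put $U_C=\{(s,t)\in C\}\subset Z$. The open sets $U_C$ and $\tau U_C$ are pairwise disjoint. They cover the compact set $\{\gamma=0\}$, because $\beta$ is nowhere zero. So each $Z_C$ is compact, and only finitely many are nonempty. Let $\nu_C$ be the image of the generator under
$$
H^{N-1}(\R^{N-1},\R^{N-1}\setminus0)\xrightarrow{\ \gamma^*}H^{N-1}(U_C,U_C\setminus Z_C)\cong H^{N-1}(Z,Z\setminus Z_C)\to H^{N-1}(Z).
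$$
Since $\pi$ identifies $U_C$ with an open subset of $\ov Z$, the same construction in $\ov Z$ gives $\pi_!\nu_C$.

The zeros of $(1-\lambda)\alpha+\lambda\beta$ in $\ov Z\times[0,1]$ lie over the sets $\pi(Z_C)$ with $C$ falling. By excision, $e$ is a sum of one contribution from each of these. Over $\pi(U_C)\cong U_C$ the bundle is trivial. There the first $N-1$ coordinates of the homotopy are $\gamma$, and the last coordinate is positive at $\lambda=0$ and negative at $\lambda=1$. Deform the last coordinate linearly to $1-2\lambda$. The zeros remain in a compact subset of $Z_C\times(0,1)$. So the contribution is the cross product of $\pi_!\nu_C$ with the generator of $H^1([0,1],\{0,1\})$. This proves the first formula. The second is the first applied to $-\sigma$, since $\delta(\alpha,R\beta)=e+\kappa$.
\end{proof}

The following is the only other property of $\sigma$ needed for the lower bound. It holds for every continuous function of one variable.

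\begin{lemma}\label{lem-chain}
Let $C$ be a falling component and $C'$ a rising component. There are no numbers $a_0<a_1<a_2<a_3<a_4$ with
$$
(a_0,a_1),\,(a_2,a_3)\in C\quad\text{and}\quad(a_1,a_2),\,(a_3,a_4)\in C'.
$$
\end{lemma}

\begin{proof}
Suppose there are. Choose a path $\Gamma$ in $C$ from $(a_0,a_1)$ to $(a_2,a_3)$, and a path $\Gamma'$ in $C'$ from $(a_1,a_2)$ to $(a_3,a_4)$. The two coordinate projections $I_1,I_2$ of $\Gamma$ are compact intervals containing $[a_1,a_2]$. Put $I=I_1\cup I_2$, and define $I'$ from $\Gamma'$ in the same way.

Let $a$ maximize $\sigma$ on $I_1$, and let $b$ minimize $\sigma$ on $I_2$. Since $\Gamma$ consists of falling pairs, $\sigma<\sigma(a)$ on $I_2$ and $\sigma>\sigma(b)$ on $I_1$. Thus $a\notin I_2$. As $a$ is smaller than some point of $I_2$, we get $a<a_1$. Similarly $b>a_2$. Moreover,
$$
\sigma(b)\le\sigma\le\sigma(a)\quad\text{on }[a,b]\subset I.
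$$
A rising pair $(s,t)$ in $[a,b]^2$ can therefore have neither $s=a$ nor $t=b$. So $\Gamma'$, which contains $(a_1,a_2)$, cannot leave the open square $(a,b)^2$. Hence $I'$ lies in the interior of $I$.

Now apply the same argument to $-\sigma$ and $\Gamma'$. Both projections of $\Gamma'$ contain $[a_2,a_3]$, and $\Gamma$ contains $(a_2,a_3)$. We find that $I$ lies in the interior of $I'$, a contradiction.
\end{proof}

\section{Construction of the family}\label{sec-key}

A \emph{marked pair} is a triple $(x^-,x^+,v)$, where $x^-$ and $x^+$ are distinct interior points of $B$ and $v\in S^{m-1}$. Its \emph{direction} is $u=(x^+-x^-)/|x^+-x^-|$. A list of marked pairs defines a graph, whose vertices are the points of $B$ that occur in the list and which has one edge for each pair. Call the list \emph{admissible} if this graph has no cycles (in particular, no double edges) and each component has at most four edges.

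Let $K$ be the set of admissible lists of $k$ marked pairs. A small perturbation creates no new coincidences of points, so $K$ is an open subset of $(\R^n\times\R^n\times S^{m-1})^k$. The group $W_0=(\mathbb Z/2)^k$ acts on $K$ by the reversals
$$
(x^-,x^+,v)\mapsto(x^+,x^-,-v)
$$
of the individual pairs, and the symmetric group $S_k$ permutes the pairs. The resulting action of $W=W_0\rtimes S_k$ is free, since there are no double edges. The group $W$ also acts on $T^k$.

Put $\rho=1/(100k)$ and $c_i=(i/(2k),0,\ldots,0)$. Define a $W_0$-equivariant map $\phi_0:T^k\to K$ by
\begin{equation}\label{phi0}
\phi_0\big((u_i,v_i)_{i=1}^k\big)=(c_i-\rho u_i,\ c_i+\rho u_i,\ v_i)_{i=1}^k.
\end{equation}

\begin{lemma}\label{lem-move}
\begin{enumerate}
\item For each transposition $g=(i,i+1)$, the map $g\phi_0g^{-1}$ is $W_0$-equivariantly homotopic to $\phi_0$.
\item The map $\phi_0$ is homotopic to a map $\phi_1:T^k\to K$ on whose image
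\begin{equation}\label{chain}
x_1^+=x_2^-,\qquad x_2^+=x_3^-,\qquad x_3^+=x_4^-.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The map $g\phi_0g^{-1}$ is obtained from $\phi_0$ by exchanging the centers $c_i$ and $c_{i+1}$. For (1), shrink one of these two pairs by a factor $3$, exchange the centers along the segment joining them, and restore the length.

For (2), shrink the first four pairs to half-lengths $\rho_i=3^{1-i}\rho$. Then move their centers linearly to $c_1'=c_1$ and $c_i'=c'_{i-1}+\rho_{i-1}u_{i-1}+\rho_iu_i$ for $i=2,3,4$.

In both cases the moving pairs stay within $4\rho$ of the segment spanned by their original centers, so they never meet the other pairs. While the centers move, the length of each moving pair exceeds the sum of the shorter lengths, so these pairs cannot form a cycle. There are at most four of them, so the lists remain admissible.
\end{proof}

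Choose a $W$-invariant smooth proper function $K\to[0,\infty)$, and a regular sublevel set $K_0$ containing the images of these finitely many homotopies. Let $M$ be the double of $K_0$. It is a closed manifold with a free $W$-action, and it contains $K_0$. Through the equivariant retraction $M\to K_0$, each point of $M$ determines an admissible list. Let $\mathrm{pr}_i:M/W_0\to P$ record the direction and the mark of the $i$th pair.

Let $\vartheta\in H^*(M/W_0)$ be Poincar\'e dual to the image of $[P^k]$ under the map induced by $\phi_0$. It has two properties.
\begin{itemize}
\item[(a)] The class $\vartheta$ is invariant under $S_k$. This follows from Lemma \ref{lem-move}(1).
\item[(b)] The pullback of $\vartheta$ to $M$ vanishes on $M\setminus\phi_1(T^k)$. Indeed, $T^k\to P^k$ is the pullback of the covering $M\to M/W_0$. So the pullback of $\vartheta$ is Poincar\'e dual to $\phi_{0*}[T^k]=\phi_{1*}[T^k]$, and it evaluates to zero on every cycle which misses $\phi_1(T^k)$.
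\end{itemize}
Let $o\in H^*(M/W)$ be the transfer of the class
$$
\vartheta\ \prod_{i\text{ odd}}\mathrm{pr}_i^*\omega\ \prod_{i\text{ even}}\mathrm{pr}_i^*(\omega+\kappa)\in H^*(M/W_0).
$$
On $P^k$ the map $\mathrm{pr}_i$ is the $i$th projection, so (T) and Lemma \ref{lem-P} give
\begin{equation}\label{o}
\langle o,[M/W]\rangle=1.
\end{equation}

We now show that $o$ vanishes wherever a narrow network fits the data. A point of $M/W$ determines $k$ marked pairs up to order and reversal. Condition \eqref{fit} below does not depend on these choices.

\begin{theorem}\label{key}
Let $Y$ be a compact metric space and put $X=(M/W)\times Y$. Let $f_\xi\in C(B,\R^m)$ depend continuously on $\xi\in X$, and assume that
\begin{equation}\label{fit}
f_\xi(x^+)-f_\xi(x^-)=\tfrac25\,v
\end{equation}
for each marked pair $(x^-,x^+,v)$ of $\xi$. Let $F_\xi$ be networks with a fixed architecture of width at most $N$, whose weights depend continuously on $\xi$. Fix $0<\ve<1/5$, and let $V\subset X$ be the open set of those $\xi$ for which $|F_\xi-f_\xi|<\ve$ at both points of every marked pair of $\xi$. Then the pullback of $o$ to $V$ is zero.
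\end{theorem}

\begin{proof}
Let $Z$ be the set of $(\xi,x^-,x^+)\in X\times B\times B$ with
$$
|f_\xi(x^+)-f_\xi(x^-)|=\tfrac25,\qquad|F_\xi(x^\pm)-f_\xi(x^\pm)|\le\ve.
$$
It is compact, and exchanging $x^-$ and $x^+$ is a free involution. The formulas
$$
u=\frac{x^+-x^-}{|x^+-x^-|},\qquad v=\tfrac52\big(f_\xi(x^+)-f_\xi(x^-)\big)
$$
define an equivariant map $Z\to T$. Through it we regard $\omega$ and $\kappa$ as elements of $E:=H^{N-1}(\ov Z)$.

We first express $\omega$ as a sum over the steps of the network. Extend each affine map to $\R^N$ by ignoring the extra inputs and setting the extra outputs to zero. Apply $\sigma$ to one coordinate at a time, inserting permutation matrices as needed. This gives
$$
(F_\xi(x),0)=\Phi_J\circ\cdots\circ \Phi_1(x,0),
$$
where each $\Phi_j:\R^N\to\R^N$ is either an affine map depending continuously on $\xi$, or the map which applies $\sigma$ to the last coordinate. Put $G_j(x)=\Phi_j\circ\cdots\circ \Phi_1(x,0)$, and define odd maps
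$$
\alpha_j=G_j(x^+)-G_j(x^-):Z\to\R^N,\qquad0\le j\le J.
$$
We have $|\alpha_J-\frac25v|\le2\ve<\frac25$. So $\alpha_J$ is nowhere zero and nowhere a negative multiple of $v$. Two inputs which are merged at one step remain merged, so every $\alpha_j$ is nowhere zero. Since $\alpha_0$ is a positive multiple of $u$,
\begin{equation}\label{sum}
\omega=e_1+\cdots+e_J,\qquad e_j:=\delta(\alpha_{j-1},\alpha_j).
\end{equation}

Next we construct an additive map $\Lambda$ on $E$ with $\Lambda(\omega)=o|_V$. Let $V_1$ and $V_0$ be the preimages of $V$ in $M\times Y$ and $(M/W_0)\times Y$. We have finite coverings
$$
V_1\xrightarrow{\ a\ }V_0\xrightarrow{\ b\ }V.
$$
The $i$th pair defines a map $\psi_i=(\xi,x_i^-,x_i^+):V_1\to Z$, which descends to $\ov\psi_i:V_0\to\ov Z$. For $z_1,\ldots,z_k\in E$, put
$$
\mu(z_1,\ldots,z_k)=b_!\big(\vartheta\cdot\ov\psi_1^{\,*}z_1\cdots\ov\psi_k^{\,*}z_k\big)\in H^*(V).
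$$
The group $S_k$ acts by deck transformations of $b$. It permutes the maps $\ov\psi_i$, and it fixes $\vartheta$ by (a). Hence the multilinear form $\mu$ is symmetric, and it defines a linear map on the degree $k$ part of the symmetric algebra of $E$. Write $\odot$ for the product in this commutative $\mathbb F_2$-algebra, and set
$$
\Lambda(e)=\mu(e,e+\kappa,\ldots,e,e+\kappa)=\mu\big((e\odot e+e\odot\kappa)^{\odot k/2}\big).
$$
Since $k/2$ is a power of $2$, the map $\Lambda$ is additive. By \eqref{fit}, the composition of $\ov\psi_i$ with $\ov Z\to P$ is $\mathrm{pr}_i$. So (T) and \eqref{sum} give
$$
o|_V=\Lambda(\omega)=\Lambda(e_1)+\cdots+\Lambda(e_J).
$$
It remains to show that each term is zero.

Suppose that $\Phi_j$ is affine, with linear part $A$. Then $\alpha_j=A\alpha_{j-1}$. The matrix $A$ depends only on $\xi$, so $A\circ\ov\psi_i$ does not depend on $i$. Lemma \ref{lem-affine} gives $\Lambda(e_j)=0$.

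Suppose that $\Phi_j$ applies $\sigma$, and let $h$ be the last coordinate of $G_{j-1}$. We use Lemma \ref{lem-act} with $s=h(x^-)$ and $t=h(x^+)$. Again because $k/2$ is a power of $2$,
$$
\Lambda(e_j)=\sum_{C\text{ falling}}\ \sum_{C'\text{ rising}}\mu(\pi_!\nu_C,\pi_!\nu_{C'},\ldots,\pi_!\nu_C,\pi_!\nu_{C'}).
$$
The covering $a$ is the pullback of $Z^k\to\ov Z^k$ under $(\ov\psi_1,\ldots,\ov\psi_k)$. By (T), the term indexed by $(C,C')$ therefore equals
$$
b_!\,a_!\big(\vartheta\cdot\psi_1^*\nu_C\cdot\psi_2^*\nu_{C'}\cdot\psi_3^*\nu_C\cdot\psi_4^*\nu_{C'}\cdots\big).
$$
By (b) and Lemma \ref{lem-act}, the first five factors vanish on the complements in $V_1$ of the closed sets
$$
V_1\cap(\phi_1(T^k)\times Y),\quad\psi_1^{-1}(Z_C),\quad\psi_2^{-1}(Z_{C'}),\quad\psi_3^{-1}(Z_C),\quad\psi_4^{-1}(Z_{C'}).
$$
At a point common to all five, \eqref{chain} would hold, and the numbers $h(x_1^-),h(x_1^+),h(x_2^+),h(x_3^+),h(x_4^+)$ would contradict Lemma \ref{lem-chain}. So the five complements cover $V_1$, and the product is zero by (C). Thus $\Lambda(e_j)=0$.
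\end{proof}

\section{A simpler proof for one rule and a monotone activation}\label{sec-simple}

For monotone activations, the inequality $\wcont\ge n+m$ can be proved without the manifold $M$ or Lemma \ref{lem-chain}. The argument also shows that, in the worst case, a continuous choice of narrow networks does no better than the zero network. This section is not used later.

\begin{proposition}
Assume that $\sigma$ is continuous and monotone, and that $N\ge2$. Let $\cF$ be the set of $100k$-Lipschitz maps $f:B\to\R^m$ with $|f|\le1$. For every architecture of width at most $N$ and every continuous $\Theta:\cF\to\R^p$, there is $f\in\cF$ with $\sup_B|F_{\Theta(f)}-f|\ge1$.
\end{proposition}

\begin{proof}
Let $Z$ be the compact set of $(f,x^-,x^+)\in\cF\times B\times B$ such that $f(x^\pm)=\pm v$ for some unit vector $v$. The map $(u,v):Z\to T$ is an equivariant homotopy equivalence. To see this, first deform $f$ linearly to the ramp
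$$
x\mapsto\chi\left(\frac{\langle2x-x^+-x^-,u\rangle}{|x^+-x^-|}\right)v,\qquad\chi(t)=\max\{-1,\min\{t,1\}\}.
$$
The ramp lies in $\cF$, since its Lipschitz constant $2/|x^+-x^-|$ is at most that of $f$. Then slide $x^\pm$ linearly to $\pm u$, carrying the ramp along. This does not decrease $|x^+-x^-|$. As $P$ is connected, it follows from Lemma \ref{lem-P} that $H^{N-1}(\ov Z)=\{0,\omega\}$, with $\omega\ne0$ and $\kappa=0$.

Suppose that the error is less than $1$ for every $f$. Then \eqref{sum} holds as before. Since $\sigma$ has no falling pairs or no rising pairs, Lemma \ref{lem-act} shows that the activation steps contribute zero. Hence $e_j=\omega$ for some affine step.

Given a point of $T^k$, take the pairs \eqref{phi0} and put
$$
f(x)=\sum_{i=1}^k\big(g(x-x_i^+)-g(x-x_i^-)\big)v_i,\qquad g(x)=\max\{0,1-|x|/\rho\}.
$$
This map lies in $\cF$ and is unchanged by reversals. So $(f,x_i^-,x_i^+)$ defines maps $\psi_i:P^k\to\ov Z$, all with the same $f$ and hence the same weights. Lemma \ref{lem-affine} gives $\prod_i\psi_i^*\omega=0$. But this product is $\omega\times\cdots\times\omega$, which is nonzero.
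\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec-main}

Choose maps $\iota_1,\ldots,\iota_r:B\to B$ with disjoint images, each a positive rescaling followed by a translation. Let $X=(M/W)^r$. For $\xi\in X$, we move the $k$ marked pairs of its $j$th coordinate by $\iota_j$, keeping the marks. This gives an admissible list of $rk$ marked pairs, up to order and reversal. We need targets which fit them.

\begin{lemma}\label{lem-targets}
There are an integer $D$ and a continuous map $\xi\mapsto f_\xi$ from $X$ to $\cP_D$ such that \eqref{fit} holds for all $rk$ marked pairs of $\xi$.
\end{lemma}

\begin{proof}
Fix $\xi$. Each component of its graph is a tree with at most four edges, so it has a vertex within two edges of every other vertex. Assign the value $0$ to this vertex. Then \eqref{fit} determines values of norm at most $4/5$ at all vertices. Extend them to a continuous map on $B$ with the same bound. Weierstrass approximation, followed by a small correction using Lagrange interpolation, gives a polynomial $f$ which satisfies \eqref{fit} and has $\sup_B|f|<1$.

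Near $\xi$ we can order and orient the pairs continuously. Consider the linear map which sends a polynomial $g:\R^n\to\R^m$ of degree less than $2rk$ to its $rk$ differences $g(x^+)-g(x^-)$. It is surjective, because the graph has no cycles. It varies continuously with the point of $X$, so it has a right inverse which also varies continuously. Adding a small correction to $f$, we obtain a continuous family of solutions of \eqref{fit} near $\xi$, of bounded degree and with norm less than $1$.

Both \eqref{fit} and the bound on the norm are convex conditions on $f$. A finite partition of unity on the compact space $X$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $D$ and $f_\xi$ from Lemma \ref{lem-targets}. To $\xi\in X$ we associate the sample consisting of $f_\xi$, the $2rk$ points of its marked pairs, and $q-2rk$ copies of the origin. This is possible because $2rk\le8rN^2\le q$. The sample is defined up to a permutation of its points. So the $j$th learning rule gives a network $F^j_\xi$ whose weights depend continuously on $\xi$. Let $E_j(\xi)$ be its largest error at the sample points.

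Suppose that $\min_jE_j(\xi)<1/5$ for all $\xi$. By compactness there is $\ve<1/5$ such that the open sets $U_j=\{E_j<\ve\}$ cover $X$. Let $o_j$ be the pullback of $o$ from the $j$th factor of $X$. Apply Theorem \ref{key} to $f_\xi\circ\iota_j$ and $F^j_\xi\circ\iota_j$, with $Y$ the product of the other factors. It shows that $o_j$ vanishes on $U_j$. By (C), we have $o_1\cdots o_r=0$. But \eqref{o} gives $\langle o_1\cdots o_r,[X]\rangle=1$, a contradiction.

For the last assertion, take $r=1$, and note that a continuous map $\cP_D\to\R^p$ is a learning rule which ignores the sample points.
\end{proof}

\section{Proof of Corollary \ref{cor-width}}\label{sec-width}

By Theorem \ref{main}, it suffices to prove $\wcont\le n+m$. Fix a compact set $\cF\subset C(B,\R^m)$ and $\ve>0$. As in \cite{HS,KL}, we use $n$ neurons for the input and $m$ for the output. Either $\sigma$ is $C^2$ near a point $t_0$ with
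\begin{equation}\label{t0}
\sigma'(t_0)\,\sigma''(t_0)\ne0,
\end{equation}
or $\sigma$ is piecewise affine and has a corner.

We begin with the first case. There is no spare neuron in which to compute, so the input neurons must supply the nonlinear features. They do so by following a flow and then retracing it (cf.\ \cite{LLS} for approximation by flows).

\begin{lemma}\label{lem-features}
Assume \eqref{t0}. There are affine maps $A_1,\ldots,A_L$ of $\R^n$ such that, with $h_0(x)=x$ and $h_j=\sigma\circ A_j\circ h_{j-1}$, every $f\in\cF$ is at uniform distance less than $\ve$ on $B$ from a map of the form
\begin{equation}\label{features}
\sum_{j=1}^LC_j\circ h_{j-1},\qquad C_j:\R^n\to\R^m\text{ affine}.
\end{equation}
Moreover, for $x\in B$, all arguments of $\sigma$ lie in an open interval on which $\sigma$ is $C^2$.
\end{lemma}

\begin{proof}
Put $b=2\sigma'(t_0)/\sigma''(t_0)$. As $s\to0$, uniformly for bounded $t$,
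$$
\varphi_s(t):=\frac{\sigma(t_0+bst)-\sigma(t_0)}{bs\,\sigma'(t_0)}=t+st^2+o(s).
$$
Thus the $l$-fold iterate of $\varphi_{\pm1/l}$ is Euler's scheme for $\dot t=\pm t^2$, with an error $o(1/l)$ per step. As $l\to\infty$, it converges to $t/(1\mp t)$ uniformly on compact subsets of $\{\pm t<1\}$. The $l$-fold iterate of $\varphi_{1/l^2}$ converges locally uniformly to the identity.

Given $a\in\R^n$ with $0<|a|<1$, choose linear coordinates whose first member is $a\cdot x$. Apply to it $l$ layers of $\varphi_{1/l}$ followed by $l$ layers of $\varphi_{-1/l}$, while applying $\varphi_{1/l^2}$ to the other coordinates. Then undo the change of coordinates. As $l\to\infty$, this block converges to the identity uniformly near $B$, and the first coordinate at its middle layer converges to $(1-a\cdot x)^{-1}-1$.

The functions $(1-a\cdot x)^{-1}$ span a dense subspace of $C(B)$. Indeed, the closure of their span contains all their derivatives in $a$ at $a=0$, and hence all monomials. Choose a finite $\ve/3$-net of $\cF$, and approximate its members to within $\ve/3$ using finitely many values of $a$. Compose the corresponding blocks and take $l$ large. Absorbing the affine map which follows each $\sigma$ into the next layer gives the stated form.
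\end{proof}

Add $m$ neurons to each layer, defined by
$$
y_0=\sigma(t_0)\mathbf 1,\qquad y_j=\sigma\Big(t_0\mathbf 1+\frac{y_{j-1}-y_0}{\sigma'(t_0)}+C_j(h_{j-1})\Big),
$$
where $\mathbf 1=(1,\ldots,1)$. The pairs $(h_j,y_j)$, for $1\le j\le L$, are the hidden layers of a network of width $n+m$. Let $\xi$ now denote the vector of all weights of these $L$ fully connected layers, and let $\xi_*$ be its value in this construction when every $C_j$ is zero. Let $Y_\xi(x)$ be the last $m$ coordinates of the last hidden layer, minus $y_0$.

We have $Y_{\xi_*}=0$, and $Y_\xi(x)$ is $C^1$ for $\xi$ near $\xi_*$ and $x\in B$. Let $\dot Y(\zeta)$ be its derivative at $\xi_*$ in the direction $\zeta$. When only the $C_j$ are varied,
$$
\dot y_j=\dot y_{j-1}+\sigma'(t_0)\,\dot C_j(h_{j-1}).
$$
So the image of the linear map $\dot Y$ contains all the maps \eqref{features}. By a partition of unity on $\cF$, there is a continuous map $f\mapsto\zeta(f)$ with
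\begin{equation}\label{zeta}
\sup_B|\dot Y(\zeta(f))-f|<\ve\quad\text{for all }f\in\cF.
\end{equation}
As $\lambda\to\infty$, the networks $\lambda Y_{\xi_*+\zeta(f)/\lambda}$ converge to $\dot Y(\zeta(f))$ uniformly on $\cF\times B$. Their weights depend continuously on $f$. This settles the first case.

Next let $\sigma$ be ReLU. We use the following result of Hanin--Sellke \cite[Proposition 3]{HS}. Every continuous map from a compact subset of a Euclidean space to $\R^m$ is a uniform limit of maps $g_L$, where $g_1=\ell_1$, each $g_j$ is the coordinatewise maximum or minimum of $g_{j-1}$ and $\ell_j$, and the $\ell_j$ are affine.

Choose $f_1,\ldots,f_s\in\cF$ and a partition of unity $\chi=(\chi_1,\ldots,\chi_s)$ on $\cF$ with $\sup_B|f-\sum_i\chi_i(f)f_i|<\ve/2$. Apply the quoted result, with error less than $\ve/2$, to the map $(\chi,x)\mapsto\sum_i\chi_if_i(x)$ on $[0,1]^s\times B$. We have
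$$
g_j=\ell_j\pm\sigma\big(\pm(g_{j-1}-\ell_j)\big),\qquad x=\sigma(x+\mathbf 1)-\mathbf 1\quad\text{on }B.
$$
So for fixed $\chi$, the map $g_L(\chi,\cdot)$ is computed on $B$ by a network of width $n+m$. The vector $\chi$ enters only through the constant terms of its affine maps, and it does so affinely. Substituting $\chi=\chi(f)$ gives the required continuous choice.

Finally, let $\sigma$ be piecewise affine with a corner. By rescaling near the corner, and reflecting if necessary, one neuron computes on any bounded interval the function $\varphi(t)=\max\{t,ct\}$, for some fixed $c\in[-1,1)$. If $c\ge0$, the iterates of $\varphi$ converge locally uniformly to ReLU. If $c<0$, then for $s>0$ the map $t\mapsto\varphi(t+s)-s$ is the identity on $[-s,\infty)$ and sends $[-2s,0]$ into $[-s,0]$. Composing these maps for $s=s_0,s_0/2,s_0/4,\ldots$ approximates ReLU uniformly on $[-2s_0,\infty)$. In the ReLU networks constructed above, all arguments of ReLU are bounded uniformly on $\cF\times B$. We may therefore replace each ReLU by a fixed such composition, without changing the width. This completes the proof. \qed

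\section{Proof of Corollary \ref{cor-gd}}\label{sec-gd}

Since $\sigma$ is $C^2$, the gradient flow has unique solutions. They exist for all time because $\int_0^t|\dot\theta|^2\le\cL(\theta(0))$, and they depend continuously on the sample.

We first prove (2). The loss is symmetric in the sample points, so the weights at time $t$ define a learning rule. Let $\mathcal B_t\subset\cP_D\times B^q$ be the compact set of samples on which all $r$ flows have loss at least $1/(25q)$ at time $t$. By Theorem \ref{main}, it is nonempty. The loss does not increase along the flow, so the sets $\mathcal B_t$ are nested and have a common point. The last iterate of gradient descent is also a learning rule, so Theorem \ref{main} applies to it directly.

We now prove (1). Since $\sigma$ is not affine, \eqref{t0} holds at some point, and we use the network of the first case of \S\ref{sec-width}. Let $\theta_\lambda$ be the weights of the network $\lambda Y_{\xi_*}$, with the factor $\lambda$ placed in the output layer. This is our initial point. Introduce coordinates
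$$
\theta=\theta_\lambda+\lambda^{-1}(\zeta,\zeta'),
$$
where $\zeta$ refers to the hidden layers and $\zeta'$ to the output layer. Then
$$
F_\theta=\lambda Y_{\xi_*+\zeta/\lambda}+\lambda^{-1}\zeta'(H),
$$
where $H$ is the last hidden layer and $\zeta'$ is regarded as an affine map. As $\lambda\to\infty$, this converges to $\dot Y(\zeta)$ together with its first derivatives in $(\zeta,\zeta')$, uniformly for $x\in B$ and bounded $(\zeta,\zeta')$. Hence, in the new coordinates, the loss converges in $C^1$ on bounded sets to the convex quadratic function
$$
\cL_\infty(\zeta)=\frac1q\sum_{i=1}^q|\dot Y(\zeta)(x_i)-f(x_i)|^2.
$$
The convergence is uniform over all samples of all sizes from $\cF$. The value of $\nabla\cL_\infty$ at $0$ and its Lipschitz constant are also bounded uniformly.

Let $\zeta_t$ be the gradient flow of $\cL_\infty$ starting at $0$. Convexity gives
$$
\tfrac12\tfrac{d}{dt}|\zeta_t-\zeta(f)|^2\le\cL_\infty(\zeta(f))-\cL_\infty(\zeta_t).
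$$
Integrating, and using \eqref{zeta} and the monotonicity of the loss, we obtain
\begin{equation}\label{convex}
\cL_\infty(\zeta_t)\le\ve^2+\frac{|\zeta(f)|^2}{2t}.
\end{equation}
Fix $t$ so large that the right side is less than $2\ve^2$ for all $f\in\cF$. The flow of $\cL$ in the coordinates $\theta$ at time $t/\lambda^2$ is its flow in the coordinates $(\zeta,\zeta')$ at time $t$. By Gronwall's inequality, the latter converges to $(\zeta_t,0)$ as $\lambda\to\infty$, uniformly over all samples. For large $\lambda$ the loss is therefore less than $3\ve^2$. Since $\ve$ was arbitrary, this proves (1) for the flow.

For gradient descent, choose $\eta>0$ so that $\nabla\cL_\infty$ is $\eta^{-1}$-Lipschitz for all samples. By the standard estimate for smooth convex functions, the $l$th iterate with step size $\eta$ satisfies \eqref{convex} with $t=l\eta$. Fix $l$ large, use the step size $\eta/\lambda^2$ in the coordinates $\theta$, and let $\lambda\to\infty$ as before. \qed

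\end{document}
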